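\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Exact Finite Time Tail Rates for Stochastic Bounded Confidence Dynamics on Networks with Mutual Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In stochastic bounded confidence (SBC) dynamics, opinions are perturbed by noise, and neighbors average them with a probability that decays with their difference. Shree, Chatterjee and Jagannathan proved a finite time concentration bound for two agents. We determine the exact logarithmic tail, for two agents and for every finite connected network with mutual influence. Suppose that the influence functions are at least of order $x^{-\alpha}$ with $0<\alpha<2$, and that the noise is centered and has an exponential moment. We show that the Euclidean distance from consensus exceeds $k$ with probability at most $C\exp(-ck^{1-\alpha/2})$, uniformly in time. Suppose further that the influence functions have exact power asymptotics and are below one at positive distances, and that the noise has isotropic covariance. We then find the logarithm of this probability at time $t$, including its leading constant, throughout the range $1\ll k\ll t$. The network enters through a single variational constant. We also prove a time-uniform bound for leader--follower networks, which confirms a conjecture of the same authors on bistar graphs for all decay exponents below two.
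\end{abstract}

\begin{IEEEkeywords}
Opinion dynamics; Markov process; Concentration inequality; Moderate deviations.
\end{IEEEkeywords}

\section{Introduction}

When opinions keep fluctuating, a group never settles on a consensus. The useful question is then how far from consensus the group can be at a given time, and with what probability. We study this question in a model where agents become less willing to compromise as they drift apart.

\subsection{Background and Motivation}

SBC dynamics was introduced by Baccelli, Chatterjee and Vishwanath \cite{BCV}. Two interacting neighbors at distance $x$ average their opinions with probability $G(x)$, and every opinion receives additive noise. That work gives conditions for stability, meaning convergence in distribution of the opinion differences. For two agents, the boundary lies at decay of order $x^{-2}$.

Shree, Chatterjee and Jagannathan \cite{SCJ,SCJconf} began the finite time analysis. Their main result \cite[Theorem 1 and Proposition 1]{SCJ} concerns two agents with equal initial opinions, symmetric sub-Gaussian noise and $G(x)\gtrsim x^{-(2-\delta)}$. Here $f\gtrsim g$ means $\liminf_{x\to\infty}f(x)/g(x)>0$. For large $t$, the opinion difference satisfies
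\begin{equation}\label{eq:old}
\PP\big(|Y(t)|\ge c\,t^{\frac12-\beta}\big)\le c_1\exp\big(-c_2t^{\frac{\delta}{6}-\frac{2\beta}{3}}\big),
\end{equation}
which decays when $\beta<\delta/4$. They also treat a bistar graph under bounded noise and stronger influence, and they conjecture that the stronger influence is unnecessary.

The two-agent difference is a random walk that is reset at a position-dependent rate, so work on stochastic resetting is also close. For Brownian motion reset at a rate of order $|x|^{-\alpha}$, $\alpha<2$, Pinsky \cite{Pinsky} proved that the logarithm of the mean hitting time of $k$ has order $k^{1-\alpha/2}$. Keidar and Reuveni \cite{KR} derived the corresponding stationary tail and its constant from an ansatz in the stationary equation, also for radial rates in higher dimensions. For a constant resetting rate, Majumdar, Sabhapandit and Schehr \cite{MSS} found a moving front that separates a stationary region from a transient one. Thus the exponent $1-\alpha/2$, the stationary two-agent constant and the presence of a front all have known diffusion counterparts.

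These results concern a single particle that returns to the origin. In a network, an interaction closes only one gap and may widen the adjacent ones, and different edges act on very different time scales.

\subsection{Our Contributions}

Theorem~\ref{thm:main} applies to every finite connected network with mutual influence, decay exponent $\alpha\in(0,2)$, and centered noise with an exponential moment. It bounds the distance from consensus uniformly in time, from any fixed initial state. The noise need not be symmetric or sub-Gaussian. Under the regularity and isotropy condition (A3) below, it gives the exact logarithmic tail for all $1\ll k\ll t$.

For two agents and $0<\delta<2$, this replaces the exponent in \eqref{eq:old} by the optimal one, $\delta(1-2\beta)/4$, for all $0<\beta<1/2$. Under (A3) we also find the almost sure envelope of the disagreement. It has order $(\log t)^{2/(2-\alpha)}$, whereas the envelope in \cite{SCJ} is a power of $t$. Theorem~\ref{thm:follow} proves the bistar conjecture for all decay exponents below two, and allows any forest of followers.

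The tools have classical origins. We use a subgeometric drift inequality in the spirit of \cite{DFMS}, and a change of measure controlled by relative entropy \cite{DE}. The form of the rate is suggested by the Maupertuis principle, and by the role of minimal central configurations in the $N$-body problem \cite{dLM}. The main point is that a radial Lyapunov function captures the exact cost of resisting all edges of a network simultaneously.

\subsection{Organization}

Sec.~\ref{sec:model} defines the dynamics. Sec.~\ref{sec:main} states the main theorem and its consequences, and Sec.~\ref{sec:outline} explains the proof. Sec.~\ref{sec:follow} treats leaders and followers. Complete proofs are in the appendices.

\section{Stochastic Bounded Confidence Dynamics}\label{sec:model}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph on $N\ge2$ agents, with deterministic initial opinions $X(0)\in\mathbb R^N$. The interacting pairs at time $t$ form a matching $M(t)\subseteq\mathcal E$. These matchings are i.i.d., and $p_e=\PP(e\in M(t))$. Each edge has a non-increasing influence function $G_e:[0,\infty)\to[0,1]$.

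Given the past and $M(t)$, the edges $e=\{u,v\}\in M(t)$ \emph{fire} independently, with probabilities $G_e(|X_u(t)-X_v(t)|)$. Influence is mutual: both endpoints of a fired edge adopt the average of their opinions. Noise is then added, so that
\[
X(t+1)=A(t)X(t)+n(t).
\]
Here $A(t)$ is the orthogonal projection onto the vectors that are constant on each fired edge. The vectors $n(t)$ are i.i.d., and $n(t)$ is independent of the past and of the interactions at time $t$.

Let $H$ be the space of vectors with coordinate sum zero. Let $Z(t)$ and $\xi(t)$ be the orthogonal projections of $X(t)$ and $n(t)$ onto $H$. Then $Z(t+1)=A(t)Z(t)+\xi(t)$ is a Markov chain. We study the \emph{disagreement} $R(t)=|Z(t)|$, where $|\cdot|$ is the Euclidean norm. It satisfies
\begin{equation}\label{eq:diam}
\tfrac{2}{\sqrt N}R(t)\le\max_{u,v}|X_u(t)-X_v(t)|\le\sqrt2\,R(t).
\end{equation}
The two-agent model of \cite{SCJ} is the case $N=2$, $p_e=1$. There we write $Y=X_1-X_2$ and $\tilde n=n_1-n_2$, and we have $|Y|=\sqrt2R$.

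The upper bounds use two assumptions.
\begin{itemize}
\item[(A1)] $\EE\xi=0$ and $\EE\ee^{a|\xi|}<\infty$ for some $a>0$. We fix $s>0$ such that $\EE\langle w,\xi\rangle^2\le s^2|w|^2$ for all $w\in H$.
\item[(A2)] There are $\alpha\in(0,2)$ and finite $g_e\ge0$ such that $\liminf_{x\to\infty}x^\alpha G_e(x)\ge g_e$ for all $e$. The edges with $p_eg_e>0$ connect $\mathcal V$.
\end{itemize}
The matching lower bounds use one more.
\begin{itemize}
\item[(A3)] $\EE\langle w,\xi\rangle^2=s^2|w|^2$ for all $w\in H$. For every $e$, we have $x^\alpha G_e(x)\to g_e$, and $G_e(x)<1$ for all $x>0$.
\end{itemize}
The covariance condition in (A3) holds when the agents' noises are uncorrelated with common variance $s^2$. For two agents with nondegenerate noise it always holds, with $s^2=\operatorname{Var}(\tilde n)/2$. Some condition like $G_e<1$ is needed, since with bounded noise two agents never separate if $G=1$ on a long enough interval.

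We write $\PP_z$ for the law of a chain started at $z$, and $P$ for its transition operator. Unnumbered positive constants $c,C$ may change from line to line and never depend on $k$ or $t$.

\section{Bounds for Dynamics on a Connected Network}\label{sec:main}

For a unit vector $x\in H$, let $F(x)$ be the set of edges $\{u,v\}$ with $x_u\ne x_v$. Define
\begin{equation}\label{eq:kappa}
U(x)=\sum_{e=\{u,v\}\in F(x)}\frac{p_eg_e}{|x_u-x_v|^{\alpha}},\qquad \kappa=\inf_{x\in H,\ |x|=1}U(x).
\end{equation}
By (A2), $F(x)$ contains an edge with $p_eg_e>0$. Since $|x_u-x_v|\le\sqrt2$, it follows that $\kappa>0$. Put
\[
\gamma=1-\frac\alpha2,\qquad B=\frac{\sqrt{2\kappa}}{\gamma s}.
\]
For $h\ge0$ and real $k,t>0$, define
\begin{equation}\label{eq:J}
\lambda_h(r)=\frac{\sqrt{2(h+\kappa r^{-\alpha})}}{s},\qquad
\Phi_h(k)=\int_0^k\lambda_h(r)\,dr,\qquad
J(k,t)=\sup_{h\ge0}\{\Phi_h(k)-ht\}.
\end{equation}
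Note that $\Phi_0(k)=Bk^\gamma$.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2).

(i) For every $\theta\in(0,1)$ there are $C,v>0$, depending only on $\theta$, the model and $X(0)$, such that
\begin{align}
\PP(R(t)\ge k)&\le C\exp(-\theta Bk^\gamma)&&\text{for all }t\ge0,\ k>0,\label{eq:unif}\\
\PP(R(t)\ge k)&\le C\exp(-\theta J(k,t))&&\text{for all }0<k\le vt.\label{eq:finite}
\end{align}

(ii) If (A3) also holds, then whenever $k\to\infty$ and $k/t\to0$,
\[
\log\PP(R(t)\ge k)=-(1+o(1))\,J(k,t).
\]
\end{theorem}

Lemma~\ref{lem:J} below shows that $J(k,t)$ is within a factor of two of $Bk^\gamma+k^2/(2s^2t)$. It also shows that
\begin{equation}\label{eq:front}
J(k,t)=Bk^\gamma\quad\text{when}\quad t\ge T_0(k):=\frac{k^{1+\alpha/2}}{(1+\alpha/2)\,s\sqrt{2\kappa}}.
\end{equation}
So the rate is independent of time up to a front of order $t^{2/(2+\alpha)}$, and it is Gaussian far beyond that front. By \eqref{eq:diam}, in the setting of (ii) the rate for the largest opinion difference also has order $k^\gamma+k^2/t$.

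\begin{proposition}\label{prop:two}
Consider two agents, and let $\tilde n$ have mean zero, variance $\sigma_0^2>0$ and $\EE\ee^{a|\tilde n|}<\infty$ for some $a>0$. Suppose that $0<\delta<2$ and $\liminf_{x\to\infty} x^{2-\delta}G(x)\ge g>0$. Put $B_2=2\sqrt{2g}/(\delta\sigma_0)$. For every $\theta\in(0,1)$ there is $C$ such that
\[
\sup_{t\ge0}\PP(|Y(t)|\ge k)\le C\exp(-\theta B_2k^{\delta/2})\qquad(k>0).
\]
If moreover $x^{2-\delta}G(x)\to g$ and $G<1$ on $(0,\infty)$, then for all $c>0$ and $0<\beta<\frac12$, as $t\to\infty$,
\[
\log\PP\big(|Y(t)|\ge c\,t^{\frac12-\beta}\big)=-(1+o(1))\,B_2\,c^{\delta/2}\,t^{\delta(1-2\beta)/4}.
\]
\end{proposition}

This is Theorem~\ref{thm:main} with $\alpha=2-\delta$, $\kappa=2^{-\alpha/2}g$, $s^2=\sigma_0^2/2$ and $R=|Y|/\sqrt2$. Identity \eqref{eq:front} applies because $T_0(k)=o(k^2)$. Since $\delta(1-2\beta)/4>\frac32(\frac\delta6-\frac{2\beta}3)$, the true exponent is more than $3/2$ times the one in \eqref{eq:old} whenever the latter is positive.

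The constant $\kappa$ is explicit for many graphs, including trees, cycles and complete graphs with equal edge weights.

\begin{proposition}\label{prop:kappa}
Suppose that $p_eg_e=q>0$ for all edges, and that the edge connectivity of $\mathcal G$ equals its minimum degree $d\ge1$. Then $\kappa=qd\,(1-1/N)^{\alpha/2}$.
\end{proposition}

In this case the infimum in \eqref{eq:kappa} is attained when one agent of minimum degree departs from all the others. The next result gives the largest disagreement along a trajectory.

\begin{proposition}\label{prop:env}
Under (A1)--(A3), almost surely,
\[
\lim_{t\to\infty}\frac{\max_{j\le t}R(j)}{(\log t)^{1/\gamma}}=B^{-1/\gamma}.
\]
Under (A1) and (A2) alone, the upper limit is almost surely at most $B^{-1/\gamma}$.
\end{proposition}

Propositions~\ref{prop:kappa} and \ref{prop:env} are proved in Appendix~\ref{app:props}.

\section{Proof Outline of Theorem~\ref{thm:main}}\label{sec:outline}

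\subsection{Two Agents: A Position-Dependent Chernoff Parameter}

The proof in \cite{SCJ} uses the fixed Chernoff parameter $\sqrt{2G(d_t)}/\sigma$, where $d_t\gg\sqrt t$ is an a priori bound on $|Y(t)|$. We keep its balance between noise and influence, but impose it separately at each position. This alone gives a bound with explicit constants.

\begin{proposition}\label{prop:explicit}
Consider two agents with $Y(0)=0$ and any non-increasing $G$. Suppose that $\EE\ee^{\lambda\tilde n}\le\ee^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Then for all $t\ge1$ and $k>0$,
\[
\PP\Big(\max_{j\le t}|Y(j)|\ge k\Big)\le 6t\exp\Big(-\frac1\sigma\int_0^k\sqrt{2G(x)}\,dx\Big).
\]
\end{proposition}

\begin{proof}
Let $V(y)=\exp\big(\sigma^{-1}\int_0^y\sqrt{2G(x^+)}\,dx\big)$ for $y\in\mathbb R$. Since $\log V$ is concave, $\EE V(y+\tilde n)\le\ee^{G(y^+)}V(y)$. For $y\le0$ we have $V(y)\le1$, so $PV(y)\le3$. For $y>0$,
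\[
PV(y)\le(1-G(y))\ee^{G(y)}V(y)+3\le V(y)+3.
\]
Thus $V(Y(j))+3(t-j)$, $1\le j\le t$, is a nonnegative supermartingale with initial mean at most $3t$. Apply the maximal inequality, and repeat for $-Y$.
\end{proof}

\subsection{Extending to Networks}

The following picture motivates the proof. Suppose that $Z$ travels along a ray $rx$ at speed $\dot r$. On the logarithmic scale, producing this speed from the noise costs $\dot r^2/(2s^2)$ per step. Keeping the edges of $F(x)$ from firing costs $U(x)r^{-\alpha}$ per step. The other edges may fire freely, since they fix $x$. Minimizing the total cost over the ray and the speed leads to $J(k,t)$.

For the upper bound we must exclude all other trajectories. Individual gaps can grow when an edge fires, but $|Z|$ cannot. Moreover, closing a gap comparable to $|Z|$ removes almost all of the value of $\exp(\theta\Phi_h(|Z|))$. A compactness argument shows that this happens with probability at least about $\kappa|Z|^{-\alpha}$ in every direction. This yields a drift inequality (Lemma~\ref{lem:drift}). Splitting at the last visit to a bounded set then gives a prefactor independent of $t$ (Lemma~\ref{lem:exit}).

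For the lower bound we tilt the noise and suppress the edges of $F(x)$ (Lemma~\ref{lem:lower}). The remaining firings cannot increase the distance to the target path. A second moment estimate therefore keeps the process near that path, without any mixing estimate inside the clusters.

\section{SBC Dynamics with Leaders and Followers}\label{sec:follow}

Call the agents of Sec.~\ref{sec:model} \emph{leaders}, and add followers $f=1,\dots,N'$ who do not influence them. Follower $f$ has a parent $\pi(f)$, which is a leader or a follower of smaller index, and a weight $\omega_f\in(0,1]$. With probability $G_f(|X_f(t)-X_{\pi(f)}(t)|)$, decided by an independent coin,
\[
X_f(t+1)=(1-\omega_f)X_f(t)+\omega_fX_{\pi(f)}(t)+n_f(t).
\]
Otherwise $X_f(t+1)=X_f(t)+n_f(t)$. As before, the noise vector of all agents is i.i.d.\ in time and independent of the past and of the current interactions.

\begin{theorem}\label{thm:follow}
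Suppose that the leaders satisfy (A2) and that $G_f(x)\gtrsim x^{-\alpha}$ for every follower. Suppose that the full noise vector has mean zero and that its norm has a finite exponential moment. Then there are $c,C>0$, depending on the model and the initial opinions, such that for all $t\ge0$ and $k>0$,
\[
\PP\Big(\max_{u,v}|X_u(t)-X_v(t)|\ge k\Big)\le C\exp(-ck^{1-\alpha/2}),
\]
where the maximum is over all leaders and followers.
\end{theorem}

The bistar of \cite{SCJ} has two leaders with influence function $G$, and followers attached directly to them with $\omega_f=1$ and $G_f=\tilde G$. The bound proved there requires bounded noise, $G(x)=G_0/(1+x^{1-\delta})$ and $\tilde G(x)\gtrsim x^{-(2/3-\tilde\delta)}$. Its authors conjecture an extension to the stable range that they record, namely $G\gtrsim x^{-\alpha_1}$ and $\tilde G\gtrsim x^{-\alpha_2}$ with $\alpha_1,\alpha_2<2$.

Theorem~\ref{thm:follow} covers this range, with any $\alpha\in(0,2)$ such that $\alpha\ge\max(\alpha_1,\alpha_2)$. No comparison between $G$ and $\tilde G$ is needed. By Theorem~\ref{thm:main}(ii), the power of $k$ cannot be increased when the leaders satisfy (A3). The proof is in Appendix~\ref{app:follow}.

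\section{Concluding Remarks}

Under (A1)--(A3), the finite time tail of the disagreement depends on the network, to leading logarithmic order, only through $\kappa$. We have not treated the boundary exponent $\alpha=2$, exact rates for $k$ proportional to $t$, or one-way influence around directed cycles. For $N>2$, the exact constant for anisotropic noise, or for one prescribed pair of agents, also remains to be found.

\appendices

\section{Proof of Theorem~\ref{thm:main}}

We use four lemmas, which are proved in the next four appendices. Put $T_h(k)=\int_0^k dr/(s^2\lambda_h(r))$. For $h=0$ this agrees with \eqref{eq:front}.

\begin{lemma}\label{lem:J}
The supremum in \eqref{eq:J} is attained at a point $h=h(k,t)$, which is zero if $t\ge T_0(k)$. This point satisfies
\[
h\le\frac{k^2}{2s^2t^2},\qquad T_h(k)\le t,\qquad J(k,t)=\Phi_h(k)-hT_h(k).
\]
Moreover, $J(k,t)$ lies between the maximum and the sum of $Bk^\gamma$ and $k^2/(2s^2t)$, and $J(bk,t/b)\le b^3J(k,t)$ for $b\ge1$.
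\end{lemma}

\begin{lemma}\label{lem:drift}
Assume (A1) and (A2). Fix $\theta\in(0,1)$ and let $V_h(z)=\exp(\theta\Phi_h(|z|))$. There are $h_0,L_0,c_0>0$ such that
\[
PV_h(z)\le\exp(\theta h-c_0|z|^{-\alpha})V_h(z)\qquad(0\le h\le h_0,\ |z|\ge L_0).
\]
Also, $PV_h$ is bounded on bounded sets, uniformly in $h\le h_0$.
\end{lemma}

\begin{lemma}\label{lem:exit}
Let $S(t)$ be a Markov chain with a deterministic initial state. Let $\psi\ge0$ be a function of the state, and let $L>\psi(S(0))$ and $c_1,c_2>0$. Suppose that a function $V\ge\exp(c_1\psi^\gamma)$ satisfies $PV\le\exp(-c_2\psi^{-\alpha})V$ on $\{\psi\ge L\}$, and that $PV$ is bounded on $\{\psi<L\}$.

Then for each $\theta\in(0,1)$ there is $C_\theta$ with the following property. If $W>0$ and $b\ge0$ satisfy $PW\le\ee^bW$ on $\{\psi\ge L\}$ and $PW\le C_1$ on $\{\psi<L\}$, then
\[
\PP(\psi(S(t))\ge k)\le C_\theta\Big(\frac{C_1\ee^{bt}}{\inf_{\psi\ge k}W}\Big)^\theta\qquad(t\ge0,\ k\ge L).
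\]
\end{lemma}

\begin{lemma}\label{lem:lower}
Assume (A1)--(A3). For all $\varepsilon_0,L_1>0$ there are $k_0,v_0>0$ such that, whenever $k_0\le k\le v_0t$, some integer $m\le\min(t,k^2)$ satisfies
\[
\inf_{|z|\le L_1}\PP_z(R(m)\ge k)\ge\exp\big(-(1+\varepsilon_0)J(k,t)\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L>\max(L_0,R(0))$. Apply Lemma~\ref{lem:exit} with $\psi(z)=|z|$, $V=V_0$, $W=V_h$ and $b=\theta h$. This gives
\[
\PP(R(t)\ge k)\le C\exp\big(-\theta^2(\Phi_h(k)-ht)\big)\qquad(k\ge L,\ 0\le h\le h_0),
\]
with $C$ independent of $h$. Since $\theta$ is arbitrary, the choice $h=0$ gives \eqref{eq:unif}. If $k\le vt$ with $v=s\sqrt{2h_0}$, then $h(k,t)\le h_0$, and this choice gives \eqref{eq:finite}. The range $k<L$ is covered by enlarging $C$, because $Bk^\gamma$ and $J(k,t)$ are bounded there for $t\ge1$.

The upper bound in (ii) follows from \eqref{eq:finite}. For the lower bound, use \eqref{eq:unif} to choose $L_1$ such that $\PP(R(j)\le L_1)\ge\frac12$ for all $j$. Lemma~\ref{lem:lower} and the Markov property at time $t-m$ give
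\[
\PP(R(t)\ge k)\ge\tfrac12\exp\big(-(1+\varepsilon_0)J(k,t)\big).
\]
Since $J(k,t)\ge Bk^\gamma\to\infty$ and $\varepsilon_0$ is arbitrary, (ii) follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:J}}

We have $\partial_h\Phi_h(k)=T_h(k)$. This derivative is continuous and strictly decreasing on $[0,\infty)$, and it is at most $k/(s\sqrt{2h})$. Hence the maximizer is $0$ if $T_0(k)\le t$, and otherwise it solves $T_h(k)=t$. The three displayed assertions follow.

The quantity $\Phi_h(k)$ lies between the maximum and the sum of $Bk^\gamma$ and $k\sqrt{2h}/s$. Since $\sup_h\{k\sqrt{2h}/s-ht\}=k^2/(2s^2t)$, this gives the two-sided bound on $J$.

Finally, $\Phi_h$ is concave and vanishes at $0$, and $\lambda_{b^4h}\le b^2\lambda_h$. Therefore
\[
\Phi_{b^4h}(bk)-b^4h\,(t/b)\le b^3(\Phi_h(k)-ht).
\]
Taking the supremum over $h$ proves the last assertion. \qed

\section{Proof of Lemma~\ref{lem:drift}}

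We estimate the noise and the interactions separately.

\begin{claim}\label{cl:noise}
Let $\xi$ be a random vector in a Euclidean space that satisfies the conditions in (A1). For every $\varepsilon>0$ there is $\mu_*>0$ with the following property. If $0<\mu\le\mu_*$, $\mu r\ge1/\mu_*$, and $\rho=\max(|y|,r/2)$ for a vector $y$, then
\[
\EE\exp\big(\mu(|y+\xi|-\rho)\big)\le\exp\big((1+\varepsilon)s^2\mu^2/2\big).
\]
\end{claim}

\begin{proof}
Let $w=y/\rho$, so that $|w|\le1$. We have $|y+\xi|-\rho\le|\xi|$, and also
\[
|y+\xi|-\rho\le\frac{|y+\xi|^2-\rho^2}{2\rho}\le\langle w,\xi\rangle+\frac{|\xi|^2}{r}.
\]
Thus $|y+\xi|-\rho\le\eta:=\langle w,\xi\rangle+\min(2|\xi|,|\xi|^2/r)$. This variable satisfies
\[
|\eta|\le3|\xi|,\qquad \EE\eta\le C/r,\qquad \EE\eta^2\le s^2+4\EE|\xi|^3/r.
\]
For $\mu\le a/6$, Taylor's formula gives
\[
\EE\ee^{\mu\eta}\le1+\frac{s^2\mu^2}{2}\Big(1+\frac C{\mu r}+\frac Cr+C\mu\Big).
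\]
The bracket is at most $1+\varepsilon$ when $\mu_*$ is small.
\end{proof}

\begin{claim}\label{cl:jump}
Let $A$ be the random averaging matrix at state $z$. Put $r=|z|$ and $\rho=\max(|Az|,r/2)\le r$. Then
\[
\liminf_{|z|\to\infty}\ r^\alpha\,\EE\big[1-\ee^{-\theta\lambda_0(r)(r-\rho)}\big]\ge\kappa.
\]
\end{claim}

\begin{proof}
By compactness, it suffices to consider sequences with $r\to\infty$ and $z/r\to x$. If the edge $\{u,v\}$ fires, then $r^2-|Az|^2\ge(z_u-z_v)^2/2$. Since $(z_u-z_v)^2\le2r^2$, this implies
\[
r-\rho\ge\frac{(z_u-z_v)^2}{4r}.
\]
Hence, on the event that some edge of $F(x)$ fires, $\lambda_0(r)(r-\rho)\ge cr^\gamma\to\infty$, with $c$ depending on $x$.

For $e=\{u,v\}\in F(x)$, put $q_e=\min\{G_e(|z_u-z_v|),\,g_e|z_u-z_v|^{-\alpha}\}$. By (A2), $r^\alpha q_e\to g_e|x_u-x_v|^{-\alpha}$. The probability that some edge of $F(x)$ fires is at least
\[
\EE\Big[1-\prod_{e\in F(x)\cap M}(1-q_e)\Big]\ge\sum_{e\in F(x)}p_eq_e-\Big(\sum_{e\in F(x)}q_e\Big)^2=(U(x)+o(1))\,r^{-\alpha}.
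\]
The claim follows because $U(x)\ge\kappa$.
\end{proof}

Now let $\mu=\theta\lambda_h(r)$. By concavity of $\Phi_h$,
\begin{equation}\label{eq:tangent}
\frac{V_h(Az+\xi)}{V_h(z)}\le\ee^{-\mu(r-\rho)}\,\ee^{\mu(|Az+\xi|-\rho)}.
\end{equation}
For $h\le h_0$ and $r\ge L_0$, we have $\mu\le\lambda_{h_0}(L_0)$ and $\mu r\ge\theta\gamma BL_0^\gamma$. So Claim~\ref{cl:noise} applies with $1+\varepsilon=1/\theta$ once $h_0$ is small and $L_0$ is large. Given $A$, the last factor in \eqref{eq:tangent} then has mean at most $\exp(\theta h+\theta\kappa r^{-\alpha})$.

Since $\lambda_h\ge\lambda_0$, Claim~\ref{cl:jump} gives $\EE\ee^{-\mu(r-\rho)}\le1-\frac{1+\theta}2\kappa r^{-\alpha}$ after enlarging $L_0$. This proves the drift inequality with $c_0=(1-\theta)\kappa/2$.

Finally, decrease $h_0$ so that $\sqrt{2h_0}/s<a$. Boundedness on bounded sets then follows from $|Az+\xi|\le|z|+|\xi|$ and $\Phi_h(r)\le Br^\gamma+r\sqrt{2h_0}/s$, because $\gamma<1$. \qed

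\section{Proof of Lemma~\ref{lem:exit}}

Start the chain at any $z$ with $\psi(z)<L$, and let $\tau=\min\{j\ge1:\psi(S(j))<L\}$. The process $V(S(j))\mathbf 1\{\tau>j\}$, $j\ge1$, is a nonnegative supermartingale whose initial mean is bounded uniformly in $z$. Hence
\[
\PP_z\big(\psi(S(j))\ge\sqrt m\text{ for some }1\le j<\tau\big)\le C\exp(-c_1m^{\gamma/2}).
\]
Iterating the drift inequality and using $V\ge1$ also gives
\[
\PP_z\big(L\le\psi(S(j))<\sqrt m\text{ for all }1\le j\le m\big)\le C\exp\big(-c_2(m-1)m^{-\alpha/2}\big).
\]
Together these show that $\PP_z(\tau>m)\le C\exp(-cm^{\gamma/2})$.

Let $\Delta=C_1\ee^{bt}/\inf_{\psi\ge k}W$. For $1\le m\le t$ we have $\EE_z[W(S(m));\tau>m]\le C_1\ee^{bt}$. Therefore
\[
\PP_z\big(\tau>m,\ \psi(S(m))\ge k\big)\le\min\big\{\Delta,\,C\ee^{-cm^{\gamma/2}}\big\}\le\Delta^\theta\big(C\ee^{-cm^{\gamma/2}}\big)^{1-\theta}.
\]
Decompose the event $\{\psi(S(t))\ge k\}$ according to the last time $t-m$ at which $\psi<L$. Such a time exists because $\psi(S(0))<L$. Apply the Markov property at each deterministic time $t-m$. The last bound is uniform in $z$ and summable in $m$, which proves the lemma. \qed

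\section{Proof of Lemma~\ref{lem:lower}}

\emph{Step 1: choice of parameters.} Fix $\varepsilon\in(0,\frac12)$ and a unit vector $x\in H$ with $U(x)\le(1+\varepsilon)\kappa$. Write $F=F(x)$. By (A3), there are $\zeta\in(0,\varepsilon)$ and $L_2>1$ such that
\begin{equation}\label{eq:tube}
-\sum_{e=\{u,v\}\in F}p_e\log\big(1-G_e(|z_u-z_v|)\big)\le(1+2\varepsilon)\kappa r^{-\alpha}
\quad\text{if }r\ge L_2\text{ and }|z-rx|\le\zeta r.
\end{equation}

The function $\Lambda(w)=\log\EE\ee^{\langle w,\xi\rangle}$ is smooth near $0\in H$. At $0$ its gradient vanishes and its Hessian is $s^2I$. By the inverse function theorem, for small $\mu>0$ there is $w=\mu x+O(\mu^2)$ with $\nabla\Lambda(w)=s^2\mu x$. Let $\nu_\mu$ be the law of $\xi$ reweighted by $\exp(\langle w,\xi\rangle-\Lambda(w))$. Its mean is exactly $s^2\mu x$. Its relative entropy with respect to the law of $\xi$ is
\[
\langle w,\nabla\Lambda(w)\rangle-\Lambda(w)=s^2\mu^2/2+O(\mu^3).
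\]
Fix $\bar\mu\in(0,s^{-2}]$ such that, for $0<\mu\le\bar\mu$, this entropy is at most $(1+2\varepsilon)s^2\mu^2/2$ and the covariance of $\nu_\mu$ has trace at most a constant $C_2$.

Let $m_0$ be a large integer, fixed in Step 3 independently of $k$ and $t$, and put $L=m_0s^2\bar\mu$. We require $L\ge L_2$ and $\lambda_0(L)\le\bar\mu/2$. Set
\[
K=\frac{k}{1-\varepsilon},\qquad h=h\big(K,(1-\varepsilon)t\big).
\]
By Lemma~\ref{lem:J}, $\sqrt{2h}/s\le\bar\mu/2$ when $v_0$ is small. Then $\lambda_h(r)\le\bar\mu$ for all $r\ge L$. We also take $k_0>L$.

\emph{Step 2: the target path and the new measure.} Let $r_0=0$ and $r_{j+1}=r_j+s^2\mu_j$, where $\mu_j=\bar\mu$ for $j<m_0$ and $\mu_j=\lambda_h(r_j)$ for $j\ge m_0$. Thus $r_{m_0}=L$, and every increment is at most one. Let $m$ be the first index with $r_m\ge K$. Since $1/\lambda_h$ is increasing,
\[
m-1-m_0=\sum_{j=m_0}^{m-2}\frac{r_{j+1}-r_j}{s^2\lambda_h(r_j)}\le T_h(K)\le\min\{(1-\varepsilon)t,\,T_0(K)\}.
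\]
So $m\le\min(t,k^2)$ when $k_0$ is large.

Start from $z$ with $|z|\le L_1$, and put $D_j=Z(j)-r_jx$. Define a law $\QQ$ for the first $m$ steps by making the following changes at step $j$.
\begin{itemize}
\item The noise $\xi(j)$ has law $\nu_{\mu_j}$.
\item If $j<m_0$, edges of $F$ whose gap exceeds $\iota:=1/(m_0\sqrt N)$ do not fire.
\item If $j\ge m_0$ and $|D_j|\le\zeta r_j$, no edge of $F$ fires.
\end{itemize}
The matchings and all other firing probabilities are unchanged.

\emph{Step 3: the process follows the path.} We have
\[
D_{j+1}=\big(A(j)Z(j)-r_jx\big)+\big(\xi(j)-s^2\mu_jx\big).
\]
Under $\QQ$, the second term is centered and independent of the past and of $A(j)$. Averaging along edges outside $F$ is a contraction that fixes $x$.

For $j<m_0$, the fired edges of $F$ change each coordinate by at most $\iota$. Hence $|A(j)Z(j)-r_jx|\le|D_j|+1/m_0$, and
\[
\EE_\QQ|D_{j+1}|^2\le(1+1/m_0)\,\EE_\QQ|D_j|^2+2+C_2.
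\]
It follows that $\EE_\QQ|D_{m_0}|^2\le3(L_1^2+(2+C_2)m_0)$.

Let $\tau$ be the first $j\in[m_0,m]$ with $|D_j|>\zeta r_j$, and put $\tau=\infty$ if there is none. For $m_0\le j<\tau\wedge m$ we have $|A(j)Z(j)-r_jx|\le|D_j|$. So the conditional expected increment of $|D_j|^2/r_j^2$ is at most $C_2/r_{j+1}^2$. Stopping at $\tau\wedge m$ gives
\[
\zeta^2\,\QQ(\tau\le m)\le\frac{\EE_\QQ|D_{m_0}|^2}{L^2}+C_2\sum_{j\ge m_0}r_{j+1}^{-2}.
\]
The first term is $O(1/m_0)$. For $j\ge m_0$ we have $r_{j+1}-r_j\ge s^2\lambda_0(r_j)\ge c\,r_{j+1}^{-\alpha/2}$, so
\[
\sum_{j\ge m_0}r_{j+1}^{-2}\le C\int_L^\infty r^{\alpha/2-2}\,dr=O(L^{-\gamma}),
\]
uniformly in $h$. We can therefore fix $m_0$, independently of $z$, $k$ and $t$, so that $\QQ(\tau\le m)\le\varepsilon$. On the complementary event, $R(m)\ge(1-\zeta)K\ge k$. Thus the event $\Gamma=\{R(m)\ge k\}$ has $\QQ(\Gamma)\ge1-\varepsilon$.

\emph{Step 4: the cost.} Let $\mathcal D$ be the relative entropy of $\QQ$ with respect to $\PP_z$, as laws of the matchings, firings and noises. In the chain rule, suppressing an edge $e$ with gap $y$ contributes $-p_e\log(1-G_e(y))$. Since $G_e(\iota)<1$, the first $m_0$ steps contribute at most a constant $C_3$ independent of $z$, $k$ and $t$. By \eqref{eq:tube},
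\[
\mathcal D\le C_3+(1+2\varepsilon)\sum_{j=m_0}^{m-1}\Big(\frac{s^2\mu_j^2}{2}+\kappa r_j^{-\alpha}\Big).
\]
The $j$th summand equals $s^2\mu_j^2-h=\ell(r_j)(r_{j+1}-r_j)$, where $\ell=\lambda_h-h/(s^2\lambda_h)$ is positive and decreasing. For $r\in[r_j,r_{j+1}]$ we have $\ell(r_j)\le\ell(r-1)$. Also $r_m-1\le K$. By Lemma~\ref{lem:J}, the sum is therefore at most
\[
\int_0^K\ell(r)\,dr=\Phi_h(K)-hT_h(K)=J\big(K,(1-\varepsilon)t\big)\le(1-\varepsilon)^{-3}J(k,t).
\]
The data processing inequality for the indicator of $\Gamma$ gives $\mathcal D\ge-\QQ(\Gamma)\log\PP_z(\Gamma)-\log2$. Hence
\[
-\log\PP_z(\Gamma)\le\frac{C_3+\log2}{1-\varepsilon}+\frac{1+2\varepsilon}{(1-\varepsilon)^4}\,J(k,t).
\]
Choose $\varepsilon$ small in terms of $\varepsilon_0$. Since $J(k,t)\ge Bk^\gamma$, the constant term is absorbed by taking $k_0$ large. \qed

\section{Proofs of Propositions~\ref{prop:kappa} and \ref{prop:env}}\label{app:props}

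\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
Let $x\in H$ be a unit vector and let $m=|F(x)|$. Removing $F(x)$ disconnects the graph, so $m\ge d$.

If $m=d$, then $F(x)$ is a minimum edge cut, and its removal leaves exactly two components. Let their sizes be $j$ and $N-j$. The vector $x$ is constant on each, and its two values differ by $(N/(j(N-j)))^{1/2}$. Thus
\[
U(x)=qd\,\big(j(N-j)/N\big)^{\alpha/2}\ge qd\,(1-1/N)^{\alpha/2}.
\]
Equality holds for the two-valued vector that separates a vertex of degree $d$ from the rest.

Now let $m\ge d+1$. Each component of $(\mathcal V,F(x))$ has at most $m+1$ vertices. Comparing its Laplacian with that of the complete graph on the same vertices gives $\sum_{\{u,v\}\in F(x)}(x_u-x_v)^2\le m+1$. By Jensen's inequality,
\[
U(x)\ge qm\Big(\frac m{m+1}\Big)^{\alpha/2}\ge\frac{qm^2}{m+1}>q(m-1)\ge qd.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:env}]
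Fix $\varepsilon\in(0,1)$. By \eqref{eq:unif} with $\theta(1+\varepsilon)>1$, the probabilities $\PP(BR(t)^\gamma\ge(1+\varepsilon)\log t)$ are summable. The Borel--Cantelli lemma gives the upper limit.

For the lower limit, let $k$ be a large integer. By Lemma~\ref{lem:drift} with $h=0$, for every $z$,
\[
\PP_z\big(L_0\le R(j)<k\text{ for all }0\le j\le k^2\big)\le\exp(\theta Bk^\gamma-c_0k^{2\gamma})\le\tfrac12.
\]
At the first time when $R<L_0$, apply the strong Markov property and Lemma~\ref{lem:lower} with $t=k^2$. By \eqref{eq:front}, $J(k,k^2)=Bk^\gamma$. So from any state, $R$ reaches $[k,\infty)$ within $2k^2$ steps with probability at least $\frac12\exp(-(1+\varepsilon)Bk^\gamma)$.

Take $k=\lfloor((1-\varepsilon)B^{-1}\log t)^{1/\gamma}\rfloor$. Splitting time into blocks of length $2k^2$ gives
\[
\PP\Big(\max_{j\le t}R(j)<k\Big)\le\exp\Big(-\frac12\Big\lfloor\frac{t}{2k^2}\Big\rfloor t^{\varepsilon^2-1}\Big).
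\]
This is summable in $t$. Apply the Borel--Cantelli lemma and let $\varepsilon\to0$ along a sequence.
\end{proof}

\section{Proof of Theorem~\ref{thm:follow}}\label{app:follow}

The leaders satisfy (A1) for some $s$. Subtract the leaders' mean opinion from every opinion. Interactions do not change this mean. So the centered opinions form a Markov chain with the same interaction rules, and its noise has mean zero and an exponential moment. Write its state as $z=(z_0,z_1,\dots,z_{N'})$, where $z_0\in H$ describes the leaders and $z_f\in\mathbb R$ describes follower $f$. Define
\[
\psi_f=4^{-f}|z_f|\quad(0\le f\le N'),\qquad \psi=\max_f\psi_f,\qquad W_f=\exp(b\psi_f^\gamma),\qquad V=\sum_{f=0}^{N'}W_f,
\]
where $b\in(0,B)$ will be small. The centered opinion $z_{\pi(f)}$ of the parent of $f$ satisfies
\begin{equation}\label{eq:parent}
4^{-f}|z_{\pi(f)}|\le\psi/4.
\end{equation}
We bound each $PW_f$ when $\psi$ is large.

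\emph{Case 1: $\psi_f\le\psi/2$.} After the interactions, and before the noise, the new value of $\psi_f$ is still at most $\psi/2$. For $f\ge1$ this follows from \eqref{eq:parent}, and for $f=0$ from contraction. Subadditivity of $r\mapsto r^\gamma$ then gives $PW_f\le C\exp(b(\psi/2)^\gamma)$.

\emph{Case 2: $r:=\psi_f>\psi/2$.} We claim that $PW_f\le(1-c\psi^{-\alpha})W_f$. For $f=0$, this follows from Lemma~\ref{lem:drift} with $h=0$ and $\theta=b/B$.

For $f\ge1$, \eqref{eq:parent} gives $|z_{\pi(f)}|\le|z_f|/2$. The gap between $f$ and its parent is then comparable to $r$, so $f$ is influenced with probability at least $c_3r^{-\alpha}$. Influence reduces $\psi_f$ to at most $(1-\omega_f/2)r$. Without influence, $\psi_f$ is unchanged before the noise. Use the tangent bound as in \eqref{eq:tangent}, with slope $\mu=b\gamma r^{-\alpha/2}$, and Claim~\ref{cl:noise} in dimension one. For all $r$ large enough in terms of $b$,
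\[
\frac{PW_f}{W_f}\le\Big[1-c_3r^{-\alpha}\big(1-\ee^{-\mu\omega_fr/2}\big)\Big]\exp(C_4b^2r^{-\alpha}),
\]
where $c_3,C_4>0$ do not depend on $b$ or $f$. Choose $b$ with $C_4b^2<c_3/4$. Since $\mu r\to\infty$ and $r\le\psi$, the claim follows.

An index that attains $\psi$ belongs to Case 2. Summing over $f$ gives
\[
PV\le V-c\,\psi^{-\alpha}\exp(b\psi^\gamma)+C\exp\big(b(\psi/2)^\gamma\big).
\]
For large $\psi$, the last term is negligible compared with the subtracted one. Also $\exp(b\psi^\gamma)\le V\le(N'+1)\exp(b\psi^\gamma)$. Hence $PV\le\exp(-c\psi^{-\alpha})V$ on $\{\psi\ge L\}$ for a large $L$, which we take greater than the initial value of $\psi$. On $\{\psi<L\}$, the function $PV$ is bounded.

Lemma~\ref{lem:exit}, applied with $W=V$, zero growth rate and $\theta=\frac12$, shows that $\psi\ge k$ at time $t$ with probability at most $C\exp(-bk^\gamma/2)$, for all $t$ and all $k\ge L$. Smaller $k$ are covered by enlarging $C$. Every opinion difference is at most $2\cdot4^{N'}\psi$, and the theorem follows. \qed

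\begin{thebibliography}{9}

\bibitem{BCV}
F.~Baccelli, A.~Chatterjee, and S.~Vishwanath, ``Pairwise stochastic bounded confidence opinion dynamics: Heavy tails and stability,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

\bibitem{SCJ}
S.~Shree~S, A.~Chatterjee, and K.~Jagannathan, ``Finite time bounds for stochastic bounded confidence dynamics,'' arXiv:2212.13387, 2022.

\bibitem{SCJconf}
S.~Shree~S \emph{et al.}, ``Stochastic bounded confidence opinion dynamics: How far apart do opinions drift?'' in \emph{Proc. COMSNETS}, 2022; arXiv:2112.04373.

\bibitem{Pinsky}
R.~G. Pinsky, ``Diffusive search with spatially dependent resetting,'' \emph{Stochastic Process. Appl.}, vol.~130, 2020; arXiv:1805.00320.

\bibitem{KR}
T.~D. Keidar and S.~Reuveni, ``Localization--delocalization transition in diffusion with adaptive resetting,'' arXiv:2608.27090, 2026.

\bibitem{MSS}
S.~N. Majumdar, S.~Sabhapandit, and G.~Schehr, ``Dynamical transition in the temporal relaxation of stochastic processes under resetting,'' \emph{Phys. Rev. E}, vol.~91, 052131, 2015.

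\bibitem{DFMS}
R.~Douc, G.~Fort, E.~Moulines, and P.~Soulier, ``Practical drift conditions for subgeometric rates of convergence,'' \emph{Ann. Appl. Probab.}, vol.~14, pp.~1353--1377, 2004.

\bibitem{DE}
P.~Dupuis and R.~S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem{dLM}
A.~da~Luz and E.~Maderna, ``On the free time minimizers of the Newtonian $N$-body problem,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~156, pp.~209--227, 2014.

\end{thebibliography}

\end{document}
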